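# On the Approximability of Sub-Tree Scheduling with Prescribed Weight Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sub-tree scheduling for wireless sensor networks with partial coverage, each edge of a graph has a *profile* of $s$ weights, one per time slot. The vertices must be split into $s$ non-empty trees of minimum total weight, the $i$-th tree being paid at the weights of slot $i$. We ask which profiles make the problem difficult. For every fixed $s$ and every set $\Gamma$ of admissible nonnegative rational profiles, we give an explicit threshold $\rho(\Gamma)\in[1,\infty]$. On arbitrary, possibly disconnected, graphs every approximation ratio above $\rho(\Gamma)$ is achievable in polynomial time, and every constant ratio below it is **NP**-hard. For instance, the threshold for weights in $\{1,2\}$ is $2-1/s$. In the same setting, the problem is solvable exactly in polynomial time if some ordering of the slots makes all profiles of $\Gamma$ nondecreasing, and it is **NP**-hard otherwise. When $s$ is part of the input, even nondecreasing profiles allow no finite ratio unless **P** = **NP**.

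## 1 Introduction

A wireless sensor network can balance its energy consumption by activating its sensors in groups, one group after another. The power needed to operate a link changes over time, so the composition of the groups and their order have to be decided together. These changes may follow a pattern: links may only deteriorate, or fluctuate within a known range, or drift slowly from one period to the next.

The *sub-tree scheduling for wireless sensor networks with partial coverage* (STSWSN-PC) of Adasme (2019) models this decision. An instance consists of an undirected graph $G=(V,E)$ with $n$ vertices, a set $[s]=\{1,\dots,s\}$ of time slots with $s\le n$, and weight vectors $w^1,\dots,w^s\in\mathbb Q_+^E$. A solution is a sequence $T_1,\dots,T_s$ of non-empty trees of $G$ whose vertex sets partition $V$. Its value, to be minimized, is $\sum_i w^i(T_i)$. We take $s\ge2$ and consider only feasible instances, that is, graphs with at most $s$ components.

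Exact enumerative methods are given by Adasme (2019) and Bianchessi (2022). Barbato and Bianchessi (2023) prove **NP**-hardness both when $s$ is part of the input and for each fixed $s\ge2$. They also note that the algorithm of Kruskal (1956) solves the problem when the weights are the same in all slots. In their first reduction no weight ever decreases over time, whereas their reduction for fixed $s$ uses both increasing and decreasing weights. This suggests asking which kinds of time dependence cause the difficulty, and how much difficulty each of them causes.

Related problems with prescribed roots arise in vehicle routing. Zhang and Sun (2016) prove that the version with two rooted trees is **NP**-hard even for metric weights. Rathinam et al. (2020) give a 2-approximation for a multiple-depot traveling salesman problem whose metric costs increase with the index of the vehicle. We are not aware of earlier approximation results for the STSWSN-PC.

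We formalize the question as is customary for constraint satisfaction problems (Khanna et al., 2001). The *profile* of an edge $e$ is $w_e=(w_e^1,\dots,w_e^s)$. For a non-empty set $\Gamma\subseteq\mathbb Q_+^s$, let STSWSN-PC$(\Gamma)$ be the problem restricted to instances whose profiles all belong to $\Gamma$. Let $\mathcal C(\Gamma)$ be the set of finite nonnegative rational combinations of members of $\Gamma$.

A *placement* of a partition $\pi$ of $[s]$ is a map $\sigma\colon[s]\to[s]$ such that $\sigma(i)=\sigma(j)$ exactly when $i$ and $j$ lie in the same block. Given $\pi$ and $a^1,\dots,a^s\in\mathcal C(\Gamma)$, put

$$
P=\sum_{i=1}^s a^i_i,\qquad Q=\min_{\sigma\text{ placement of }\pi}\ \sum_{i=1}^s a^i_{\sigma(i)}. \tag{1}
$$

One may think of $a^i$ as the total profile of the tree of slot $i$. Then $P$ is the value of the solution, and $Q$ is the best value when the trees of each block must share a slot. We define $\rho(\Gamma)$ as the least real $c\ge1$ such that $Q\le cP$ for all choices of $\pi,a^1,\dots,a^s$. If there is no such $c$, we set $\rho(\Gamma)=\infty$.

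Our main result is that, for fixed $s$, the number $\rho(\Gamma)$ is the approximation threshold of STSWSN-PC$(\Gamma)$. In Section 2 we give a single algorithm that achieves the ratio $(1+\varepsilon)\rho(\Gamma)$ whenever $\rho(\Gamma)$ is finite. In Section 3 we show that every constant ratio below $\rho(\Gamma)$ is **NP**-hard. The graphs in this reduction may be disconnected. They can be taken complete when $\Gamma$ contains all positive integer multiples of a positive vector.

In Section 4 we determine for which $\Gamma$ the problem is solvable exactly in polynomial time, and we compute the threshold for bounded fluctuations and for slow drift. Finally, in Section 5 we show that, under standard complexity assumptions, the running times of our algorithms cannot be made polynomial in $s$.

## 2 Approximation when the number of time slots is fixed

We first remark that empty time slots are harmless.

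**Lemma 1.** *Suppose that $V$ is partitioned into at most $s$ trees of $G$, assigned to distinct slots. Then a solution of no greater value can be found in polynomial time.*

*Proof.* While some slot is empty, some tree has at least two vertices, because $s\le n$. Detach one of its leaves and assign it to the empty slot. This deletes an edge and adds none. ∎

The algorithm does not try to identify the trees of an optimal solution. It looks for unions of these trees that are separated from one another by heavy edges only.

Fix $\varepsilon\in(0,1]$ and an ordering of $V$, and let $N=s+\lceil s/\varepsilon\rceil$. For $\tau\ge0$ and a non-empty $B\subseteq[s]$, let $G_{B,\tau}$ be the spanning subgraph of $G$ formed by the edges $e$ with $\min_{i\in B}w^i_e\le\tau$. We enumerate every value $\tau\in\{0\}\cup\{w^i_e: i\in[s],\,e\in E\}$, every partition $\pi$ of $[s]$, every placement $\sigma$ of $\pi$, and every sequence $B_1,\dots,B_N$ of blocks of $\pi$. For each choice we perform the following steps.

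1. Start with all vertices unlabeled. For $k=1,\dots,N$, take the first unlabeled vertex, if there is one, and give the label $B_k$ to all unlabeled vertices of its component in $G_{B_k,\tau}$.
2. Discard the choice unless every vertex is labeled and, for each $B\in\pi$, the vertices labeled $B$ induce a non-empty connected subgraph of $G$.
3. For each $B\in\pi$, assign to the slot $\sigma(B)$ a minimum spanning tree of that subgraph under $w^{\sigma(B)}$. Then apply Lemma 1.

The algorithm returns the best solution found. Note that it does not use $\Gamma$.

**Proposition 1.** *The algorithm runs in time $s^{O(s/\varepsilon)}$ times a fixed polynomial in the input size. If $\rho(\Gamma)<\infty$, it approximates STSWSN-PC$(\Gamma)$ within $(1+\varepsilon)\rho(\Gamma)$.*

*Proof.* There are at most $(s|E|+1)s^{2s+N}$ choices, which gives the running time.

Let $T_1^\star,\dots,T_s^\star$ be an optimal solution, of value $z^\star$, and put $\theta=\varepsilon z^\star/s$. Let $\tau$ be the largest enumerated value not exceeding $\theta$. Then a weight is at most $\tau$ if and only if it is at most $\theta$. For $B\subseteq[s]$ write $U_B=\bigcup_{i\in B}V(T_i^\star)$.

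We construct a partition $\pi$ and pairwise disjoint edge sets $E_1,\dots,E_s$. Initially $\pi$ consists of singletons and $E_i=E(T_i^\star)$. Suppose that there are distinct blocks $B,B'$, a slot $i\in B$, and an edge $e$ between $U_B$ and $U_{B'}$ with $w^i_e\le\theta$. Then we add $e$ to $E_i$ and merge $B$ with $B'$. We repeat this as long as possible, hence at most $s-1$ times. Throughout, $\bigcup_{i\in B}E_i$ is a spanning tree of $G[U_B]$ for each block $B$. At the end,

$$
\sum_i w^i(E_i)\le z^\star+(s-1)\theta\le(1+\varepsilon)z^\star. \tag{2}
$$

For each final block $B$, no edge of $G_{B,\tau}$ leaves $U_B$. Thus $U_B$ is a union of components of $G_{B,\tau}$, which we call the *pieces* of $B$. Their number exceeds by at most one the number of edges of $\bigcup_{i\in B}E_i$ missing from $G_{B,\tau}$. Every such edge belongs to some $T_i^\star$ and weighs more than $\theta$ in slot $i$. Over all blocks there are at most $s/\varepsilon$ of these edges, and none if $z^\star=0$. Hence there are at most $N$ pieces in total.

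Consider a sequence in which $B_k$ is always the block $B$ such that $U_B$ contains the first unlabeled vertex. Each iteration of step 1 then labels exactly one new piece, until none is left. So step 1 gives the label $B$ precisely to $U_B$, and the choice is not discarded.

Finally, let $a^i=\sum_{e\in E_i}w_e\in\mathcal C(\Gamma)$. By the definition of $\rho(\Gamma)$ and by (2), some placement $\sigma$ of $\pi$ satisfies

$$
\sum_i w^{\sigma(i)}(E_i)=\sum_i a^i_{\sigma(i)}\le\rho(\Gamma)\sum_i a^i_i\le(1+\varepsilon)\rho(\Gamma)z^\star.
$$

The left-hand side is the total weight of spanning trees of the graphs $G[U_B]$, each in its slot $\sigma(B)$. The solution computed in step 3 is therefore at least as good. ∎

## 3 Inapproximability when the number of time slots is fixed

We now show that the merging of trees in the previous proof cannot be avoided. We construct graphs for which it is hard to tell whether several trees can run side by side everywhere, or almost nowhere.

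Families of sets may contain repetitions, which count as distinct members. A 2-coloring *splits* a set if the set receives both colors. We use the following consequence of the $7/8+\varepsilon$ bound of Håstad (2001) for set splitting. Given a family $\mathcal S$ of 4-element subsets of a finite set $Y$, it is **NP**-hard to distinguish the case in which some 2-coloring of $Y$ splits every member of $\mathcal S$ from the case in which every 2-coloring leaves at least $|\mathcal S|/9$ members unsplit.

We need a version with $s$ colors. Much stronger results on such rainbow colorings are due to Guruswami and Lee (2018). The form needed here has a short proof.

**Lemma 2.** *Fix $s\ge2$ and let $\gamma=(18s)^{-s}$. Given a non-empty family $\mathcal F$ of non-empty subsets of a finite set $X$, it is **NP**-hard to distinguish between the following cases.*

- *(Yes) Some coloring $X\to[s]$ gives all $s$ colors to every member of $\mathcal F$.*
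- *(No) For any two disjoint sets $A,A'\subseteq X$, one of them is disjoint from at least $\gamma|\mathcal F|$ members of $\mathcal F$.*

*Proof.* Take a separate copy of $(Y,\mathcal S)$ for each pair $\{i,j\}$ of distinct slots, and let $X$ be the union of the copies of $Y$. Let $\mathcal S_i$ consist of the $(s-1)|\mathcal S|$ sets in the copies whose pair contains $i$. The family $\mathcal F$ has a member $S_1\cup\dots\cup S_s$ for each $(S_1,\dots,S_s)\in\mathcal S_1\times\dots\times\mathcal S_s$.

If some 2-coloring splits all of $\mathcal S$, apply it to the copy $\{i,j\}$ with the colors $i$ and $j$. Every member of $\mathcal S_i$ then contains color $i$, so we are in the Yes case.

Suppose instead that every 2-coloring leaves at least $|\mathcal S|/9$ members unsplit, and let $A,A'$ be disjoint. In each copy, at least $|\mathcal S|/9$ sets are contained in $A$ or disjoint from $A$. Hence one of $A,A'$ is disjoint from at least $|\mathcal S|/18$ sets of that copy. We mark the corresponding pair with it.

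One of the two marks has the property that every slot belongs to a pair carrying it. Indeed, if slot $i$ belongs to no pair marked $A$, then all the pairs $\{i,j\}$ are marked $A'$. The set serving as this mark is disjoint from a fraction at least $1/(18s)$ of each $\mathcal S_i$. It is therefore disjoint from a fraction at least $\gamma$ of $\mathcal F$. ∎

Fix $s$, $\Gamma$ and a constant $c$ with $1\le c<\rho(\Gamma)$. Choose $\pi$ and $a^1,\dots,a^s\in\mathcal C(\Gamma)$ such that $Q>cP$ in (1). After multiplying all these vectors by a common positive integer, we may assume that each $a^i$ is the sum of a finite, possibly empty, list $L_i$ of members of $\Gamma$. Choose a rational $\eta\in(0,1)$ with

$$
(1-\eta)Q>c(P+\eta). \tag{3}
$$

Let $d=\lceil 3s/(\gamma\eta)\rceil$, and pick any $g\in\Gamma$. All these objects are constants of the reduction.

Given $(X,\mathcal F)$, put $m=|\mathcal F|$. A *node* is a word $t$ over the alphabet $\mathcal F$ of length $0\le|t|\le d-1$. If $|t|<d-1$, the *children* of $t$ are the words $tF$ with $F\in\mathcal F$. The *mass* of $t$ is $\mu(t)=1/(d\,m^{|t|})$, so the masses sum to 1.

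For each block $B\in\pi$ we build a connected graph $G^B$ as follows.

1. For each node $t$, create a clique $K_t$ consisting of a copy $X_t$ of $X$ and of a *port* $p^i_t$ for each $i\in B$. We write $F_t$ for the copy of $F\in\mathcal F$ in $X_t$.
2. For each child $tF$ of $t$, join every vertex of $K_{tF}$ to every vertex of $F_t$. All the edges created so far have profile $g$.
3. For each port $p^i_t$ and each entry $b$ of $L_i$, attach $M\mu(t)$ new pendant vertices to $p^i_t$ by edges of profile $b$.

Here $M$ is the least positive multiple of $d\,m^{d-1}$ such that $\eta M\ge n_0\max_j g_j$, where $n_0$ is the number of clique vertices over all blocks. The pendant edges at $p^i_t$ have total profile $M\mu(t)a^i$. Let $I$ be the instance on the disjoint union of the graphs $G^B$. It is a feasible instance of STSWSN-PC$(\Gamma)$, and it has polynomial size because $d$ is constant.

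Attracting a vertex to a slot by means of pendant vertices is the device of Barbato and Bianchessi (2023). Recursive substitution was used to amplify a gap for connected bipartitions by Duarte et al. (2019).

**Lemma 3.** *In the Yes case, $I$ has a solution of value at most $M(P+\eta)$.*

*Proof.* Fix a block $B$. In the coloring of the Yes case, replace every color outside $B$ by one fixed color of $B$. Apply the resulting coloring to each $X_t$ in $G^B$, and give color $i$ to each port $p^i_t$ and to its pendant vertices.

For $i\in B$, the vertices of color $i$ in $K_t$ form a non-empty clique. Moreover, $p^i_{tF}$ is adjacent to a vertex of color $i$ in $F_t$. Thus color class $i$ is connected, and we let $T_i$ be any spanning tree of it. Over all blocks, the pendant edges contribute $\sum_i\sum_t M\mu(t)a^i_i=MP$. The other edges contribute at most $n_0\max_j g_j\le\eta M$. ∎

**Lemma 4.** *In the No case, every solution to $I$ has value at least $M(1-\eta)Q$.*

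*Proof.* Fix a solution and a block $B$. We work in $G^B$ and call a node $t$ *mixed* if $K_t$ meets at least two trees of the solution.

Consider the cliques of a node $tF$ and of its descendants, together with their pendant vertices. Every edge leaving this vertex set ends in $F_t$. Hence:

$$
\text{a tree meeting both }K_t\text{ and the clique of }tF\text{ or of a descendant of }tF\text{ meets }F_t. \tag{4}
$$

Generate nodes $t_0,\dots,t_{d-1}$ by starting from the empty word and repeatedly moving to a uniformly random child. For $k\le d-2$, say that a tree *stops at* $k$ if it meets $K_{t_k}$ but not $K_{t_{k+1}}$. The clique $K_{t_{k+1}}$ separates $K_{t_k}$ from all subsequent cliques of the sequence. So each tree stops at most once, and there are at most $s$ stops altogether.

Condition on a mixed value of $t_k$, with $k\le d-2$, and fix two trees meeting $K_{t_k}$. Their intersections with $X_{t_k}$ are disjoint. By the No condition, with probability at least $\gamma$ the next letter $F$ is such that one of the two trees misses $F_{t_k}$. By (4), that tree stops at $k$. Taking expectations,

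$$
\gamma\sum_{k=0}^{d-2}\Pr[t_k\text{ is mixed}]\le s.
$$

The total mass of the mixed nodes equals $\frac1d\sum_{k=0}^{d-1}\Pr[t_k\text{ is mixed}]$. It is therefore at most $(s/\gamma+1)/d$.

Call $t$ *pure* if a single tree contains all vertices of $K_t$ and all pendant edges at its ports. A node that is neither mixed nor pure has a pendant vertex forming a tree by itself. There are at most $s$ such nodes, each of mass at most $1/d$. The pure nodes thus have total mass at least

$$
1-\frac{s/\gamma+1+s}{d}\ \ge\ 1-\frac{3s}{\gamma d}\ \ge\ 1-\eta.
$$

Among the slots $j$ whose tree lies in $G^B$, let $j_B$ minimize $\sum_{i\in B}a^i_j$. The pendant edges of a pure node $t$ cost at least $M\mu(t)\sum_{i\in B}a^i_{j_B}$. Hence the solution has value at least

$$
M(1-\eta)\sum_{B\in\pi}\sum_{i\in B}a^i_{j_B}.
$$

Each tree lies in a single component, so the slots $j_B$ are distinct and define a placement of $\pi$. The double sum is therefore at least $Q$. ∎

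We can now match the guarantee of Proposition 1.

**Proposition 2.** *Fix $s\ge2$, a non-empty $\Gamma\subseteq\mathbb Q_+^s$ and a constant $c$ with $1\le c<\rho(\Gamma)$. Approximating STSWSN-PC$(\Gamma)$ within $c$ is **NP**-hard. If $\Gamma$ contains all positive integer multiples of some vector with positive entries, this holds even on complete graphs.*

*Proof.* By (3) and Lemmas 3 and 4, a $c$-approximate solution to $I$ has value less than $M(1-\eta)Q$ in the Yes case and at least $M(1-\eta)Q$ in the No case. The first claim follows from Lemma 2.

For the second claim, add every missing edge with a profile of $\Gamma$ whose entries are all at least $MQ$. Lemma 3 is unaffected, and any solution using a new edge also satisfies the bound of Lemma 4. ∎

If $\pi$ has a single block, the graph of $I$ is already connected. In general, some assumption is needed to obtain hardness on connected graphs. For instance, if the first entry of every profile is zero, then every connected instance has optimal value zero by Lemma 1.

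## 4 Structured sets of profiles

We call $\Gamma$ *quasi-monotone* if there are a constant $C\ge1$ and a renumbering of the slots such that $a_i\le Ca_j$ for all $a\in\Gamma$ and all $i<j$. We call it *monotone* if this is possible with $C=1$.

We begin with an exact algorithm for the monotone case. A *cluster* of an edge-weighted graph is either a single vertex, or the vertex set of a component of the spanning subgraph formed by the edges of weight at most $\tau$, for some $\tau$. Any two clusters are nested or disjoint. Hence a graph with $n$ vertices has fewer than $2n$ clusters, and they can be listed in polynomial time.

**Lemma 5.** *If $w^1_e\le\dots\le w^s_e$ for all $e\in E$, there is an optimal solution in which, for each $j\ge2$, the set $V(T_j)$ is a cluster of $G[V(T_1)\cup\dots\cup V(T_j)]$ under the weights $w^j$.*

*Proof.* Among the optimal solutions choose one minimizing $\sum_j j\,|V(T_j)|$. Fix $j\ge2$. If $T_j$ is a single vertex there is nothing to prove. Otherwise let $f$ be an edge of $T_j$ of largest $w^j$-weight.

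Let $e$ be any edge joining $T_j$ to a tree $T_i$ with $i<j$, and suppose that $w^i_e\le w^j_f$. Let $T'$ be the component of $T_j-f$ containing an endpoint of $e$. Delete $f$ and attach $T'$ to $T_i$ through $e$. The other component of $T_j-f$ stays in slot $j$, so we obtain a solution. The value changes by

$$
(w^i_e-w^j_f)+\bigl(w^i(T')-w^j(T')\bigr)\le0,
$$

and some vertices move to an earlier slot. This contradicts our choice.

Hence $w^j_e\ge w^i_e>w^j_f$ for every such edge $e$. So $V(T_j)$ is a cluster, with $\tau=w^j_f$. ∎

**Proposition 3.** *If $\Gamma$ is monotone, STSWSN-PC$(\Gamma)$ is solvable exactly in time $(2n)^{s-1}$ times a fixed polynomial in the input size.*

*Proof.* Number the slots so that the weights are nondecreasing. For $j=s,s-1,\dots,2$, choose in all possible ways a cluster $V_j$ of $G-(V_{j+1}\cup\dots\cup V_s)$ under $w^j$. Let $V_1$ be the set of remaining vertices. Whenever $G[V_1]$ is non-empty and connected, take a minimum spanning tree of each $G[V_j]$ under $w^j$. There are at most $(2n)^{s-1}$ choices, and by Lemma 5 one of them gives an optimal solution. ∎

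The next lemma shows that the two notions of monotonicity describe the extreme values of the threshold.

**Lemma 6.** *(a) $\rho(\Gamma)=1$ if and only if $\Gamma$ is monotone. (b) $\rho(\Gamma)<\infty$ if and only if $\Gamma$ is quasi-monotone.*

*Proof.* Renumbering the slots does not change $\rho(\Gamma)$. If $a_i\le Ca_j$ for all $a\in\Gamma$ and $i<j$, placing each block on its smallest element gives $\rho(\Gamma)\le C$. This proves both "if" parts.

We prove the "only if" parts together. For (a), say that $i$ *precedes* $j$ if $a_i\le a_j$ throughout $\Gamma$. For (b), say that $i$ precedes $j$ if $a_i\le Ca_j$ throughout $\Gamma$ for some constant $C$.

Suppose that $\Gamma$ is not monotone, respectively not quasi-monotone. Repeatedly remove a slot that precedes all the remaining ones. The process halts with a non-empty set $B$ in which no slot precedes all the others. Renumber so that the removed slots are $1,\dots,k$, where possibly $k=0$.

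Let $R=1$ in case (a), and let $R\ge1$ be arbitrary in case (b). For each $j\in B$ there are $i\in B$ and $a\in\Gamma$ with $a_j>Ra_i$. Rescaling gives $b^j\in\mathcal C(\Gamma)$ with

$$
b^j_j=1,\qquad \min_{i\in B}b^j_i<1/R.
$$

Let $i(j)\in B$ attain this minimum, and put $u=\sum_{j\in B}b^j$ and $\Delta=\sum_{j\in B}b^j_{i(j)}$. Then $\Delta<s/R$, and every $l\in B$ satisfies $u_l\ge1$ and $u_l>\Delta$.

Take $\pi=\{\{1\},\dots,\{k\},B\}$. Set $a^i=u$ for $i\le k$, and $a^i=\sum_{j:\,i(j)=i}b^j$ for $i\in B$. The vectors of each block sum to $u$. Hence $Q$ is the sum of the $k+1$ smallest entries of $u$, whereas

$$
P=u_1+\dots+u_k+\Delta.
$$

In case (a), $u_i\le u_l$ for all $i\le k$ and $l\in B$. So $Q=u_1+\dots+u_k+\min_{l\in B}u_l>P$, and $\rho(\Gamma)>1$.

In case (b), there is a constant $C\ge1$, independent of $R$, such that $b^j_i\le Cb^j_{i(j)}$ for all $i\le k$ and $j\in B$. Thus $u_i\le C\Delta$ for $i\le k$, and $P\le s^2C/R$. Any $k+1$ slots include one of $B$, so $Q\ge1$. Since $R$ is arbitrary, $\rho(\Gamma)=\infty$. ∎

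Propositions 1–3 and Lemma 6 give the full classification.

**Corollary 1.** *Fix $s\ge2$ and a non-empty $\Gamma\subseteq\mathbb Q_+^s$, and consider STSWSN-PC$(\Gamma)$ on arbitrary, possibly disconnected, graphs.*

1. *If $\Gamma$ is monotone, the problem is solvable in polynomial time.*
2. *If $\Gamma$ is quasi-monotone but not monotone, then $1<\rho(\Gamma)<\infty$. Every constant ratio above $\rho(\Gamma)$ is achievable in polynomial time, and every ratio in $[1,\rho(\Gamma))$ is **NP**-hard.*
3. *Otherwise, every constant ratio is **NP**-hard.*

In particular, unless **P** = **NP**, Barbato and Bianchessi (2023) could not have used nondecreasing weights in their reduction for fixed $s$.

For finite $\Gamma$, the threshold can be computed by solving one linear program per partition, maximizing $Q$ subject to $P\le1$. For several natural patterns it has a closed form.

**Corollary 2.** *Fix $s\ge2$ and a rational $\kappa>1$.*

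1. *(Bounded fluctuation.) If $\{1,\kappa\}^s\subseteq\Gamma\subseteq\{a\in\mathbb Q_+^s:\max_i a_i\le\kappa\min_i a_i\}$, then*
$$\rho(\Gamma)=\kappa-\frac{\kappa-1}{s}.$$
2. *(Slow drift.) If $\Gamma=\{a\in\mathbb Q_+^s: a_i/\kappa\le a_{i+1}\le\kappa a_i\text{ for all }i<s\}$, then*
$$\rho(\Gamma)=\frac{\kappa^{\lfloor (s-1)/2\rfloor}+\kappa^{\lceil (s-1)/2\rceil}}{2}.$$
3. *(Two slots.) Let $s=2$, and let $\alpha$ and $\beta$ be the suprema of $a_1/a_2$ and $a_2/a_1$ over the nonzero $a\in\Gamma$. If $1<\alpha,\beta<\infty$, then*
$$\rho(\Gamma)=\frac{\alpha\beta-1}{\alpha+\beta-2}.$$

*In all three cases, every ratio in $[1,\rho(\Gamma))$ is **NP**-hard already on connected graphs.*

*Proof.* Let $c$ be the claimed value. To prove $\rho(\Gamma)\le c$, by linearity it suffices to give, for each partition, a random placement with $\mathbb E[a_{\sigma(i)}]\le ca_i$ for all $i\in[s]$ and $a\in\Gamma$. All our lower bounds use the partition with one block, which proves the last assertion.

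*Case 1.* Place each block on a uniformly random element of itself. Then $\sigma(i)=i$ with probability at least $1/s$, and $a_{\sigma(i)}\le\kappa a_i$ always. This gives the upper bound. For the lower bound, let $a^i$ have entry 1 in position $i$ and entry $\kappa$ elsewhere. Then $P=s$ and $Q=1+(s-1)\kappa$.

*Case 2.* We claim that, for integers $p,q\ge0$ with $p+q=s-1$, every partition has a placement with $i-p\le\sigma(i)\le i+q$ for all $i$. The slots admissible for a block $B$ are those in the interval $[\max B-p,\ \min B+q]$, which contains $q+1$. Among any $k$ blocks, one has $\min B\ge k$ and one has $\max B\le s-k+1$. Together, these $k$ blocks therefore admit all slots within distance $k-1$ of $q+1$. There are at least $k$ such slots, so Hall's theorem proves the claim.

Now $a_{\sigma(i)}\le\kappa^{|\sigma(i)-i|}a_i$. For odd $s$, take $p=q$. For $s=2h$, take $(p,q)=(h-1,h)$ or $(h,h-1)$, each with probability $1/2$. No slot moves by more than $h$. A move by exactly $h$ requires $i\le h$ in the first placement and $i>h$ in the second, so it has probability at most $1/2$. This gives the upper bound.

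For the lower bound take $a^1_j=\kappa^{j-1}$, $a^s_j=\kappa^{s-j}$, and all other vectors zero. Then $P=2$ and $Q=\min_j(\kappa^{j-1}+\kappa^{s-j})=2c$.

*Case 3.* For the partition into singletons use the identity. For the partition with one block, use slot 1 with probability $x=(\beta-1)/(\alpha+\beta-2)$ and slot 2 otherwise. The upper bound follows from $x+(1-x)\beta=x\alpha+(1-x)=c$. For the lower bound, let $a^1$ and $a^2$ tend within $\mathcal C(\Gamma)$ to $(\alpha-1)\cdot(1,\beta)$ and $(\beta-1)\cdot(\alpha,1)$. Then $P\to\alpha+\beta-2$ and $Q\to\alpha\beta-1$. ∎

## 5 Monotone weights when the number of time slots is not fixed

For nondecreasing weights, Proposition 3 gives an exact algorithm whose exponent is linear in $s$. Proposition 1 gives an approximation scheme in which $s$ affects only a multiplicative factor. We show that the exponent of the first cannot be made sublinear, and that the factor of the second cannot be made polynomial.

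We use two known results. Deciding whether a graph $H$ has a stable set of size $k$ is **W[1]**-hard with parameter $k$ (Downey and Fellows, 1995). Under the Exponential Time Hypothesis (ETH) it cannot be done in time $f(k)|V(H)|^{o(k)}$ for any computable $f$ (Chen et al., 2006).

The second result concerns saving all leaves in the firefighter problem (King and MacGillivray, 2010). Given a rooted tree with all leaves at depth $h$, it is **NP**-complete to decide whether there are vertices $x_1,\dots,x_h$, with $x_i$ at depth $i$, that together meet every root-to-leaf path.

**Proposition 4.** *Consider the STSWSN-PC with $s$ part of the input and with nondecreasing profiles in $\{0,1\}^s$.*

1. *The problem is **W[1]**-hard with parameter $s$. Under the ETH it is not solvable in time $f(s)n^{o(s)}$ for any computable $f$.*
2. *Deciding whether the optimal value is zero is **NP**-complete, even when $G$ is a path. Hence no finite ratio is achievable in polynomial time unless **P** = **NP**.*

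*Proof.* For the first statement, let $H=(W,D)$ and $1\le k\le|W|$ be given, and put $s=k+1$. The graph $G$ contains $W$ as a stable set, a vertex $r$ adjacent to all of $W$, and a vertex $y_{uv}$ adjacent to $u$ and $v$ for each $uv\in D$. Attach one pendant edge of profile $(0,1,\dots,1)$ to $r$ and to each $y_{uv}$. All other edges have profile $(1,\dots,1)$.

Every solution has $n-s$ edges. Its value is therefore at least $n-s-|D|-1$, with equality exactly when $T_1$ contains all $|D|+1$ attached edges. In that case the other trees are $k$ single vertices of $W$. They form a stable set of $H$, since each $y_{uv}$ is connected to $r$ in $T_1$. Conversely, removing a stable set of $H$ of size $k$ leaves $G$ connected. Any spanning tree of the remainder contains all attached edges and can serve as $T_1$.

For the second statement, take an instance of the firefighter problem above. We may assume that $h\ge2$ and that there are at least $h$ leaves, as the other instances are trivial. Let $G$ be the path through the leaves in depth-first order, and let $s=h$. Set $w^i_e=0$ if the endpoints of $e$ have the same ancestor at depth $i$, and $w^i_e=1$ otherwise. These profiles are nondecreasing.

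In a solution of value zero, all vertices of $T_i$ have a common ancestor $x_i$ at depth $i$. Then $x_1,\dots,x_h$ meet every root-to-leaf path. Conversely, given such vertices, the leaves descending from $x_i$ form a subpath of $G$ of $w^i$-weight zero. These subpaths cover $V$ and are pairwise nested or disjoint. The maximal ones, each taken once, partition $V$, and Lemma 1 gives a solution of value zero. Membership in **NP** is clear. ∎

Two questions remain. (i) For fixed $s$ and $1<\rho(\Gamma)<\infty$, can the ratio $\rho(\Gamma)$ itself be achieved in polynomial time? (ii) What is the threshold when $G$ is complete and every $w^i$ satisfies the triangle inequality, a condition that the reduction of Section 3 does not ensure?
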